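# How Far Can Set Degree Constraints Shift the Phase Transition Threshold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Delta$ be a set of allowed degrees containing $1$ and some integer at least $3$. A random graph with $n$ vertices and degrees in $\Delta$ has its phase transition at $\alpha(\Delta)n$ edges. Dovgal and Ravelomanana asked which values of $\alpha(\Delta)$ can be obtained. We prove the sharp bounds $0.3707\ldots\le\alpha(\Delta)<1$, where the minimum is reached only by forbidding exactly the degrees $2$ and $3$. Together with the point $1$, the attainable thresholds form a Cantor set of Hausdorff dimension $0$ and Minkowski dimension $\ln 2$. We find its covering numbers up to a constant factor. We also show that sets of this kind cannot create a giant component at a density below $0.3707\ldots$, even if they depend arbitrarily on $n$.

## 1 Introduction

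### 1.1 The Limits of Shifting

Consider a uniform random graph with $n$ labeled vertices and $m$ edges. Its giant component is born when $m/n$ passes $\frac12$ [ER60]. Now require every degree to lie in a set $\Delta\ni1$. Dovgal and Ravelomanana [DR17] showed that complex components and nonplanarity then appear at a computable density $\alpha(\Delta)$. Their examples include $\alpha\approx0.381$ for $\{0,1,4,5\}$ and $\alpha\approx0.795$ for the powers of two. They asked whether a prescribed threshold can be obtained from a suitable set, and what happens if the constraint depends on $n$.

Several other works treat one fixed set at a time. De Panafieu and Ramos [dPR16] enumerated these graphs. Grimmett and Janson [GJ10] had earlier found the same criticality equation for the conditioned binomial random graph, using the Molloy–Reed criterion [MR95]. Frieze and Tkocz [FT19] studied $\Delta=\{0,\dots,d\}$ and showed that its threshold approaches $\frac12$ at a factorial rate.

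In this work we study the set $\mathcal A$ of all thresholds. We find its minimum and its supremum, and we determine which constraints accelerate the transition. We then answer the first question in the negative: $\mathcal A$ is nowhere dense and has Hausdorff dimension zero. Nevertheless, covering $\mathcal A$ takes
$$\Theta\big(\delta^{-\ln2}(\ln 1/\delta)^{2-3\ln2}\big)$$
intervals of length $\delta$. For the second question, we locate the giant component threshold for sets that depend on $n$, provided they contain $0$ or $2$, or have maximum $o(n)$. The lower bound on the threshold needs no such proviso.

The main tool is a formula for the effect of allowing one more degree. This effect is proportional to the second orthogonal polynomial of the critical degree distribution, and we bound the roots of that polynomial uniformly in $\Delta$.

The exponent $\ln2$ arises as follows. If the smallest allowed degree $k\ge3$ is large, the effects of the degrees $k+1,k+2,\dots$ first decay with ratio close to $1/e$. A Cantor set with two branches and ratio $1/e$ has dimension $\ln2$. For each fixed $k$, factorial decay eventually takes over, so the Hausdorff dimension is zero.

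### 1.2 Preliminaries

We call $\Delta\subseteq\mathbb Z_{\ge0}$ *admissible* if it contains $1$ and some integer at least $3$. Let $\mathcal G_{n,m,\Delta}$ be the set of simple graphs on $\{1,\dots,n\}$ with $m$ edges and all degrees in $\Delta$, and let $G_{n,m,\Delta}$ be a uniform element of it. A component is *complex* if it has more edges than vertices. Put
$$\omega(x)=\sum_{d\in\Delta}\frac{x^d}{d!},\qquad \phi_0(x)=\frac{x\omega'(x)}{\omega(x)},\qquad \phi_1(x)=\frac{x\omega''(x)}{\omega'(x)}.$$
As in [DR17], the saddle point $z>0$ and the threshold $\alpha=\alpha(\Delta)$ are defined by
$$\phi_1(z)=1,\qquad \phi_0(z)=2\alpha. \tag{1}$$
We write $\mathcal A=\{\alpha(\Delta):\Delta\text{ admissible}\}$.

An admissible set is encoded by three pieces of data:

- the set $B=\Delta\cap\{0,2\}$;
- its least element $k\ge3$;
- the digits $t=(t_j)_{j\ge1}$, where $t_j=\mathbf 1_{k+j\in\Delta}$.

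We set $t_0=1$. The thresholds with given $B$ and $k$ form a *piece* $\mathcal A_{B,k}$ of $\mathcal A$.

The first equation in (1) can be written as
$$\sum_{j\ge0}t_j\,a_{k+j}(z)=1,\qquad a_d(x)=\frac{(d-2)x^{d-1}}{(d-1)!}. \tag{2}$$
The left side increases from $0$ to $\infty$, so the root exists and is unique. Put $w_d=z^d/d!$ and $\pi_j=t_ja_{k+j}(z)$. Then
$$\sum_{j\ge0}\pi_j=1,\qquad t_jw_d=\frac{z\pi_j}{d(d-2)}\quad\text{for } d=k+j. \tag{3}$$

**Structure of the Article.** Section 2 states the results and deduces them from the lemmas in the appendices. Section 3 gives numerical values and open questions. Appendix A analyzes the system (1) uniformly in $\Delta$. Appendix B contains the counting arguments.

## 2 The Attainable Thresholds

### 2.1 The Earliest and the Latest Transition

Let $z_*=1.2196\ldots$ be the positive root of $(x-1)e^x=x^2/2$, and let
$$\alpha_*=\frac{3(2-z_*^2)}{2(6-2z_*-z_*^2)}=0.3707\ldots$$

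**Theorem 1.** *Let $\Delta$ be admissible.*

1. *We have $\alpha(\Delta)<\frac12$ if and only if $0\in\Delta$ and $2\notin\Delta$. We have $\alpha(\Delta)=\frac12$ if and only if $\Delta=\mathbb Z_{\ge0}$.*
2. *We have $\alpha(\Delta)\ge\alpha_*$, with equality if and only if $\Delta=\mathbb Z_{\ge0}\setminus\{2,3\}$.*
3. *We have $\alpha(\Delta)<1$, and $\sup\mathcal A=1$.*

*Proof.* Call a set *full* if all its digits equal $1$. By Lemma A.4, the full set is the unique minimizer of $\alpha$ for given $B$ and $k$. By Lemma A.2, full sets with $k\ge4$ satisfy $z>0.3k$.

*Part 1.* The sign of $2\alpha-1$ is the sign of $F=\sum_{d\in\Delta}(d-1)w_d$. If $0\notin\Delta$, then $F>0$. If $B=\{0\}$, then (3) and Lemma A.1(2) give $F\le-1+0.95<0$.

If $B=\{0,2\}$, it suffices to examine full sets. For $k=3$ the full set is $\mathbb Z_{\ge0}$, with $\alpha=\frac12$. For $k=4$ we have $z>1.2$, so
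$$F\ge-1+w_2+3w_4+4w_5>0.06.$$
For $k\ge5$ we have $z>1.5$, so $F\ge-1+z^2/2>0$.

*Part 2.* By Part 1, only the full sets with $B=\{0\}$ need to be compared. We use the identity
$$\sum_{d\ge3}a_d(x)=(x-1)e^x+1. \tag{4}$$
For $k=4$ it gives $z=z_*$. Here $\omega(x)=e^x-x^2/2-x^3/6$, and substituting $e^z=z^2/(2z-2)$ into (1) gives $\alpha=\alpha_*$. We show that $\alpha>\frac38>\alpha_*$ for every other $k$.

For $k=3$ we have $z=1$ and $\alpha=(e-1)/(2e-1)>0.387$. For $k\ge5$ we must show that
$$H=\sum_{d\in\Delta}\left(d-\tfrac34\right)w_d>0.$$
For $k=5$ we have $z>1.5$, and the terms $d=0,1,5,6,7,8$ already give
$$H>-0.75+0.375+0.2689+0.0830+0.0211+0.0046>0.$$
For $k\ge6$, Lemma A.1(2) gives $\pi_{j+1}\le\pi_j/2$, and hence $\sum_j j\pi_j\le1$. We also have $(d-\frac34)(d-\frac54)>d(d-2)$. By (3) and Jensen's inequality,
$$H\ge-\frac34+\frac z4+z\sum_{j\ge0}\frac{\pi_j}{k+j-\frac54}\ge-\frac34+\frac z4+\frac zk>-0.75+0.45+0.3=0.$$

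*Part 3.* This follows from Lemma A.3. ∎

### 2.2 Structure of the Set of Thresholds

Let $N(\delta)$ be the least number of intervals of length $\delta$ that cover $\mathcal A$.

**Theorem 2.**

1. *The set $\mathcal A\cup\{1\}$ is compact, has no isolated points, and has Hausdorff dimension $0$. In particular, it is a Cantor set.*
2. *As $\delta\to0$,*
$$N(\delta)=\Theta\big(\delta^{-\ln2}(\ln1/\delta)^{2-3\ln2}\big).$$
*In particular, $\mathcal A$ has Minkowski dimension $\ln2$.*
3. *The number of admissible sets with any given threshold is bounded by an absolute constant.*

*Proof.* We use Lemma A.5, which involves the numbers
$$u_{k,j}=\frac{je^{-j}}{k^2}\prod_{i=1}^{j-1}\Big(1+\frac ik\Big)^{-1}\quad(k\ge4),\qquad u_{3,j}=u_{4,j}. \tag{5}$$
It shows that, for every $J\ge0$, the piece $\mathcal A_{B,k}$ is covered by $2^J$ intervals of length $O(u_{k,J+1})$.

*Part 1.* For fixed $k$, the sequence $u_{k,j}$ decays faster than any exponential in $j$. So each piece has Hausdorff dimension $0$, and so does their countable union.

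Each piece is a continuous image of $\{0,1\}^{\mathbb N}$, and is therefore compact. By Lemma A.3, as $k\to\infty$ the pieces converge to $\frac12\in\mathcal A$ if $2\notin B$, and to $1$ if $2\in B$. Thus $\mathcal A\cup\{1\}$ is compact and $1$ is not isolated. Changing one remote digit changes $\alpha$ by an arbitrarily small amount, which is nonzero by Lemma A.4. So no point of $\mathcal A$ is isolated.

*Part 2, upper bound.* Put $\ell=\ln(1/\delta)$ and $\beta=\ln2$. By Lemma A.3, the pieces with $k>\delta^{-1/2}$ lie within $O(\delta^{1/2})$ of $\{\frac12,1\}$. Together they need $O(\delta^{-1/2})$ intervals, which is negligible because $\beta>\frac12$. The pieces with $k=3$ obey the same bound as those with $k=4$.

Let $4\le k\le\delta^{-1/2}$. The sequence $u_{k,j}$ decreases in $j$. Let $J$ be the number of its terms that exceed $\delta$, so that $O(2^J)$ intervals of length $\delta$ cover the piece. Since $u_{k,j}\le e^{-j/2}$, we have $J\le2\ell$. Hence
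$$e^J\le\frac{2\ell}{\delta k^2}\prod_{1\le i<J}\Big(1+\frac ik\Big)^{-1}. \tag{6}$$
For $J\ge1$ this follows from $u_{k,J}>\delta$, and for $J=0$ from $\delta k^2\le1$.

Since $2^J=(e^J)^\beta$, the pieces with $k\ge\ell^2$ contribute
$$O\Big(\sum_{k\ge\ell^2}\Big(\frac{\ell}{\delta k^2}\Big)^\beta\Big)=O(\delta^{-\beta}\ell^{2-3\beta}).$$
Now let $k<\ell^2$. If $J\le\ell/2$, then $e^J\le\delta^{-1/2}$. Otherwise
$$\prod_{1\le i<J}\Big(1+\frac ik\Big)\ge\frac1{k^2}\sum_{1\le i<i'<J}ii'=\Omega(\ell^4/k^2),$$
which we insert into (6). In both cases $e^J=O(\delta^{-1}\ell^{-3})$. So these $O(\ell^2)$ pieces also contribute $O(\delta^{-\beta}\ell^{2-3\beta})$.

*Part 2, lower bound.* Fix a large integer $C$. Take $B=\varnothing$, and let $k$ run over the multiples of $C$ in $[\ell^2,2\ell^2]$. Lemma A.3 gives $1/(2\alpha-1)=k+O(1)$. So these pieces are at mutual distance $\Omega(\ell^{-4})$, which exceeds $\delta$ for small $\delta$.

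Put $J=\lfloor\ell-3\ln\ell-C\rfloor$, so that $J^2\le k$. In each piece, choose $t_4,\dots,t_J$ freely and set the other digits to $0$. By Lemma A.5(3), the resulting $2^{J-3}$ thresholds are at mutual distance
$$\Omega(Je^{-J}\ell^{-4})=\Omega(e^C\delta).$$
The implied constant does not depend on $C$, so this distance exceeds $\delta$ when $C$ is large. Therefore $N(\delta)=\Omega(\ell^22^J)=\Omega(\delta^{-\beta}\ell^{2-3\beta})$.

*Part 3.* By Lemma A.3, the values of $\alpha$ and $B$ leave $O(1)$ possibilities for $k$. By Lemma A.5(2), the values of $\alpha,B,k,t_1,t_2,t_3$ determine $\Delta$. ∎

### 2.3 Constraints Depending on the Number of Vertices

Let $L$ be the number of vertices in the largest component.

**Theorem 3.** *Let $(\Delta_n)$ be a sequence of admissible sets, let $m=m(n)$, and fix $\varepsilon>0$. Consider $G_{n,m,\Delta_n}$ as $n\to\infty$ through values for which $\mathcal G_{n,m,\Delta_n}\ne\varnothing$.*

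1. *If $m\ge(\alpha(\Delta_n)+\varepsilon)n$, then $L=\Theta(n)$ in probability. That is, $\mathbb P(L\le h_n)\to0$ whenever $h_n=o(n)$.*
2. *If $m\le(\alpha(\Delta_n)-\varepsilon)n$, then $L/n\to0$ in probability in each of the following cases:*
   - *(a) $\Delta_n$ does not depend on $n$;*
   - *(b) every $\Delta_n$ contains $0$ or $2$;*
   - *(c) $\max\Delta_n=o(n)$.*
3. *In cases (a) and (b), if $(\frac12\min\Delta_n+\varepsilon)n\le m\le(\alpha(\Delta_n)-\varepsilon)n$, then with probability tending to $1$ there is no complex component.*

*Proof.* It suffices to prove each claim along a further subsequence of any given subsequence. So assume that $m/n\to r\in[0,\infty]$ and that $\Delta_n\to\Delta$, meaning that the indicator functions converge pointwise. The limit $\Delta$ contains $1$ but need not be admissible.

Put $K=\sup\Delta$. Then $\alpha(\Delta_n)$ has a limit $\bar\alpha$. If $K\ge3$, then $\bar\alpha=\alpha(\Delta)$ by continuity. If $K\le2$, then $\bar\alpha=K/2$ by Lemma A.3. In all cases $\min\Delta\le2\bar\alpha\le K$.

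*Case I: $\min\Delta<2r<K$.* Let $\omega,\phi_0,\phi_1$ refer to $\Delta$. Define $\zeta>0$ and a random variable $X$ by
$$\phi_0(\zeta)=2r,\qquad \mathbb P(X=d)=\frac{\zeta^d}{d!\,\omega(\zeta)}\quad(d\in\Delta). \tag{7}$$
Then $\mathbb EX(X-2)=2r(\phi_1(\zeta)-1)$ has the sign of $r-\bar\alpha$. For $K\ge3$ this holds because $\phi_0$ and $\phi_1$ are strictly increasing. For $K\le2$ both quantities are negative.

Given its degree sequence, the graph is uniform. By Lemma B.2 and result (BR) of Appendix B, for every $h_n=o(n)$ and $\eta>0$,
$$\mathbb P\big(\text{all degrees are at most }h_n,\ |L/n-\theta|>\eta\big)\to0,$$
where the constant $\theta\ge0$ is positive exactly when $r>\bar\alpha$. This proves 2(c). It also proves Part 1, since $L\le h_n$ forces all degrees to be at most $h_n$.

In cases (a) and (b), Lemma B.1 applies directly with $\Gamma_n=\Delta_n$. Indeed, in (a) its congruence follows from nonemptiness, and in (b) the period is $1$. Together with (BR), this proves Part 2.

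For Part 3, Lemma B.1 lets us assume that all degrees are at most $\ln n$ and that $\sum_vd_v(d_v-1)\le2mq$ for a fixed $q<1$. By result (J) of Appendix B, we may work in the configuration model.

Consider paths on $s\le\ln^2n$ vertices with one additional half-edge marked at each end. Their expected number is at most
$$\frac{(2mq)^s}{(2m-1)(2m-3)\cdots(2m-2s+3)}=O(nq^s).$$
With probability tending to $1$, there is none with $s=\lfloor\ln^2n\rfloor$, and therefore no longer one.

A simple complex component contains a theta graph, two cycles sharing a vertex, or two cycles joined by a path. Each of these consists of a path and two more edges, one from each end back to the path. The expected number of such subgraphs with $s\le\ln^2n$ vertices is
$$\sum_sO\big(nq^s(s\ln n/n)^2\big)=o(1).$$
This proves Part 3.

*Case II: $2r\le\min\Delta$.* This case arises only in Part 2. If $r=0$, then $L\le m+1=o(n)$. Otherwise $\min\Delta=1$, so for large $n$ there are no isolated vertices. Summing degrees gives $2m\ge2(L-1)+(n-L)$. Hence $L\le2m-n+2=o(n)$.

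*Case III: $2r\ge K$.* This case arises only in Part 1. Here either $r>1$, or $K=1$ and $r>\frac12$. We apply result (JPRR) of Appendix B, with its notation $j$, $R$ and $M$. By definition, $\sum_{i<j}d_i(d_i-2)\le0$.

Suppose $r>1$. Since $d(d-2)\ge2(d-2)$, we get $\sum_{i<j}d_i\le2n$, and so $R\ge2m-2n$. Also $M\ge2m-2n$.

Suppose $K=1$. Every positive degree is $1$ or at least $k_n$, where $k_n\to\infty$. So $\sum_{i<j}d_i\le n+n/(k_n-2)$. This gives $R\ge2m-n-o(n)$, while $M=2m$.

In both situations $R$ and $M$ are $\Theta(m)$. So with probability tending to $1$, some component contains a fixed positive proportion of the non-isolated vertices. By Lemma B.3, there are $\Omega(n)$ such vertices with probability tending to $1$. ∎

**Corollary 4.** *Let $(\Delta_n)$ be any sequence of admissible sets, fix $\varepsilon>0$, and let $m\le(\alpha_*-\varepsilon)n$ with $\mathcal G_{n,m,\Delta_n}\neq\varnothing$. Then $L/n\to0$ in probability. If also $m\ge\varepsilon n$, then with probability tending to $1$ the graph has only trees and unicycles, and is therefore planar.*

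*Proof.* Since $m<n/2$, we must have $0\in\Delta_n$. Apply Theorem 1 and case (b) of Theorem 3. ∎

**Remark 5.** By Theorem 2, the possible limits of $\alpha(\Delta_n)$ are exactly the points of $\mathcal A\cup\{1\}$. So under (b) or (c), dependence on $n$ adds only one threshold, namely $1$. It is obtained from $\Delta_n=\{1,2,k_n\}$ with $k_n\to\infty$.

Some hypothesis is needed in Part 2 of Theorem 3. Take $m=\lfloor0.6n\rfloor$ along those $n$ with $3\nmid 2m-n$. Let $\Delta_n=\{1,4,d_n\}$, where $d_n\sim n/100$ and $d_n-1\equiv2m-n\pmod3$. Then $\alpha(\Delta_n)\to\frac23$, yet the congruence forces a vertex of degree $d_n$, so $L>d_n$.

## 3 Numerical Values

By Lemma A.4, the extreme points of a piece correspond to all digits $1$ and to all digits $0$. The table gives rounded values for the first accelerating pieces. Their ranges overlap, and neither endpoint is monotone in $k$.

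| $k$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $\alpha(\{0,1,k,k+1,\dots\})$ | 0.387 | 0.371 | 0.377 | 0.387 |
| $\alpha(\{0,1,k\})$ | 0.490 | 0.412 | 0.401 | 0.404 |

**Conclusion.** We have determined how far, and how finely, admissible degree sets can move the phase transition. Two questions remain open. First, does the threshold determine the set? Theorem 2 leaves boundedly many candidates, and Theorem 1 gives uniqueness at $\alpha_*$ and at $\frac12$. Second, Theorem 3 locates the transition only up to $o(n)$ edges. What is the critical window when $k$ grows with $n$?

## A Uniform Saddle-point Analysis

In this appendix the digits $t_j$, $j\ge1$, may take any value in $[0,1]$, with
$$\omega(x)=x+\sum_{b\in B}\frac{x^b}{b!}+\sum_{j\ge0}t_j\frac{x^{k+j}}{(k+j)!}.$$
Equations (1)–(3) keep their meaning. Coordinatewise convergence of $t$ gives locally uniform convergence of $\omega$, and the root of (2) is simple. So for fixed $B$ and $k$, the function $\alpha(t)$ is continuous in the product topology and smooth in any finite set of digits.

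All implied constants are absolute. We abbreviate $\omega=\omega(z)$ and $c=2\alpha$.

### A.1 Location of the Saddle Point

**Lemma A.1.**

1. *If $k=3$, then $z\le\sqrt2$. If $k\ge4$, then $z\le k/e$.*
2. *For $d\ge k$, the ratio*
$$\frac{a_{d+1}(z)}{a_d(z)}=\frac{(d-1)z}{d(d-2)}$$
*is at most $0.95$, and at most $\frac12$ if $k\ge6$. In particular, $\pi_j\le0.95^j$.*
3. *We have $z=\Theta(k)$, $w_k=\Theta(1/k)$ and $z=\dfrac ke-\dfrac{\ln k}{2e}+O(1)$.*

*Proof.* Equation (2) gives $a_k(z)\le1$. We have $a_3(\sqrt2)=1$. For $k\ge4$, the bound $k!\le ek^{k+1/2}e^{-k}$ gives $a_k(k/e)\ge(k-2)/\sqrt k\ge1$. This proves Part 1.

The ratio in Part 2 decreases in $d$. At $d=k$ it is at most $2\sqrt2/3$ if $k=3$, and at most $(k-1)/(e(k-2))$ otherwise. This proves Part 2.

Now (2) gives $\frac1{20}\le a_k(z)\le1$. By Stirling's formula,
$$z^{k-1}=\Theta\big(k^{-1/2}(k/e)^{k-1}\big).$$
Taking roots gives the estimates for $z$, and (3) gives the estimate for $w_k$. ∎

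**Lemma A.2.** *If $k\ge4$ and all digits equal $1$, then $z>0.3k$.*

*Proof.* We need $\sum_{d\ge k}a_d(0.3k)<1$. By (4), for $k=4$ this says $0.2e^{1.2}<0.72$, and for $k=5$ it says $0.5e^{1.5}<2.25$. Both are true.

For $k\ge6$, Stirling's lower bound gives
$$a_k(0.3k)\le\frac{(k-2)(0.3e)^k}{0.3\sqrt{2\pi k}}<0.64,$$
since the middle expression decreases for $k\ge6$ and equals $0.638\ldots$ at $k=6$. At the point $0.3k$, the ratio $a_{d+1}/a_d$ is at most $0.375$ for $d=k$ and at most $0.31$ for $d>k$. So the sum is at most $0.64(1+0.375/0.69)<1$. ∎

**Lemma A.3.** *We always have $\alpha<1$. As $k\to\infty$, uniformly in $t$,*
$$\begin{aligned}
\frac1{2\alpha-1}&=k+O(1)&&\text{if }B=\varnothing,\\
\frac1{1-2\alpha}&=\frac{k}{e-1}-\frac{e\ln k}{2(e-1)^2}+O(1)&&\text{if }B=\{0\},\\
\frac1{2-2\alpha}&=\frac{k}{2e}-\frac{\ln k}{4e}+O(1)&&\text{if }2\in B.
\end{aligned}$$

*Proof.* By (3) and Lemma A.1,
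$$\begin{aligned}
\omega&=\mathbf 1_{0\in B}+z+\mathbf 1_{2\in B}\,z^2/2+O(1/k),\\
(c-1)\omega&=-\mathbf 1_{0\in B}+\mathbf 1_{2\in B}\,z^2/2+z/k+O(1/k),\\
(2-c)\omega&=2\cdot\mathbf 1_{0\in B}+z-z\sum_{j\ge0}\frac{\pi_j}{k+j}.
\end{aligned}\tag{8}$$
The last expression equals $z+O(1)$ and is at least $2z/3$. So $c<2$. By division, the three quantities in the lemma equal $k+O(1)$, $\frac{zk}{k-z}+O(1)$ and $\frac z2+O(1)$, respectively. Now apply Lemma A.1(3). ∎

### A.2 The Effect of a Single Degree

**Lemma A.4.** *For every $j\ge1$, the quantity $I_j=-\partial\alpha/\partial t_j$ is positive. Hence allowing more degrees above $k$ strictly lowers the threshold.*

*Proof.* Let $D$ have probability generating function $x\mapsto\omega(zx)/\omega(z)$, and put $Q(x)=x(x-2)$. The system (1) says that $\mathbb EQ(D)=0$ and $\mathbb ED=c$. Consequently
$$\operatorname{Var}D=c(2-c),\qquad \mathbb E[DQ(D)]=\mathbb E[(D-1)Q(D)]=\frac z\omega\sum_{i\ge0}\pi_i(k+i-1). \tag{9}$$

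Put $d=k+j$. If $\ln z$ and $t_j$ are treated as independent variables, the partial derivatives of $\mathbb Ef(D)$ are $\operatorname{Cov}(f(D),D)$ and $(w_d/\omega)(f(d)-\mathbb Ef(D))$. Differentiating along the constraint $\mathbb EQ(D)=0$ therefore gives $\partial c/\partial t_j=(w_d/\omega)\,g(d)$, where
$$g(x)=x-c-\lambda Q(x),\qquad \lambda=\frac{\operatorname{Var}D}{\mathbb E[DQ(D)]}>0.$$
Since $g(0)<0<g(2)$, the roots of $g$ satisfy $0<x_1<2<x_2$. Their sum is $2+1/\lambda$, and
$$I_j=\frac{\lambda}{2\omega}\,w_d\,(d-x_1)(d-x_2). \tag{10}$$
It remains to prove that, for an absolute constant $\kappa\in(0,1)$,
$$x_2\le k+1-\kappa. \tag{11}$$

By construction, $\mathbb Eg(D)=\mathbb E[Dg(D)]=0$, so $g$ is the second orthogonal polynomial of $D$. In particular, $\mathbb E[(D-1)g(D)]=0$. This says that $x_2$ is the barycentre of the weights
$$\nu_d=(d-1)(d-x_1)\,\mathbb P(D=d),\qquad d\ge0.$$
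These weights are nonnegative, because $0<x_1<2$. Discarding those with $d<k$ can only raise the barycentre.

Since $x_1<2$, we have $\nu_{k+i}\le t_ib_i\nu_k$, where
$$b_i=\prod_{d=k}^{k+i-1}\frac{dz}{(d-2)(d+1)}.$$
We claim that $\sum_ib_i=O(1)$ and that
$$\sum_{i\ge2}(i-1)t_ib_i\le0.97. \tag{12}$$
These bounds give $\sum_{i\ge0}(i-1)\nu_{k+i}\le-0.03\,\nu_k$ and $\sum_{i\ge0}\nu_{k+i}=O(\nu_k)$, which imply (11).

Let $k\ge4$. Since $z\le k/e$, the first factor of $b_i$ is at most $1.6/e<0.59$, and every later factor is at most $10/(9e)<0.41$. So $\sum_i b_i=O(1)$, and the sum in (12) is at most $0.59\cdot0.41/0.59^2<0.7$.

Let $k=3$, and put $y=z^2\le2$. Here $b_i=3z^i/((i+3)\,i!)$, so again $\sum_i b_i=O(1)$. At $z=\sqrt2$ we have
$$\sum_{i\ge3}(i-1)b_i=\frac{z^3}6+\frac{3z^4}{56}+\frac{z^5}{80}+\frac{z^6}{432}+\cdots=0.779\ldots$$
So in general these terms contribute at most $0.8(y/2)^{3/2}$. Equation (2) gives $y/2+t_2y^2/8\le1$. Hence the sum in (12) is at most
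$$\min\{0.3y,\ 2.4/y-1.2\}+0.8(y/2)^{3/2}.$$
For $y\le\frac32$, the first option gives at most $0.45+0.52$. On $[\frac32,2]$, the second option gives a convex function whose endpoint values are at most $0.92$. This proves (12). ∎

**Lemma A.5.** *Fix $B$ and $k$. Let $t,t'\in\{0,1\}^{\mathbb N}$ first differ in digit $j$, and let $u_{k,j}$ be as in (5).*

1. *We have $|\alpha(t)-\alpha(t')|=O(u_{k,j})$.*
2. *If $j\ge4$, then $\alpha(t)\ne\alpha(t')$.*
3. *If $j\ge4$, $j^2\le k$ and $B=\varnothing$, then $|\alpha(t)-\alpha(t')|=\Omega(je^{-j}k^{-2})$.*

*Proof.* We first estimate $I_j$ on the whole cube $[0,1]^{\mathbb N}$. By (9) and Lemma A.1, we have $\lambda/\omega=\Theta(k^{-2}\operatorname{Var}D)$ and $w_k=\Theta(1/k)$. So (10) becomes
$$I_j=\Theta\bigg(\frac{V_j}{k^2}\Big(\frac zk\Big)^j\prod_{i=1}^{j-1}\Big(1+\frac ik\Big)^{-1}\bigg),\qquad V_j=(k+j-x_2)\operatorname{Var}D. \tag{13}$$

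If $2\in B$, then (8) gives $\operatorname{Var}D=O(1/k)$, so $V_j=O(j)$.

If $2\notin B$, then (8) shows that $z/\omega$ is bounded away from $0$ and equals $1-O(1/k)$. It also gives $\frac23(z/\omega)^2\le\operatorname{Var}D\le1$, since $c\ge z/\omega$. Hence
$$x_2>1/\lambda\ge(k-1)z/\omega\ge k-O(1).$$
Together with (11), this yields $V_j=\Theta(j)$.

For $k\ge4$, the bound $z\le k/e$ now gives $I_j=O(u_{k,j})$. For $k=3$ we get $I_j=O\big(j2^{j/2}/(j+2)!\big)$. This is $O(u_{4,j})$, because $u_{4,j}=\Theta\big(j(4/e)^j/(j+3)!\big)$ and $\sqrt2<4/e$.

Suppose first that $t$ and $t'$ have finite support. Along the segment between them,
$$\alpha(t)-\alpha(t')=\int_0^1\sum_{i\ge j}(t_i'-t_i)\,I_i\big(t+s(t'-t)\big)\,ds. \tag{14}$$
The bounds we derive from (14) are uniform, so they extend to all $t,t'$ by continuity. Part 1 follows because $u_{k,i+1}\le(2/e)u_{k,i}$.

Let $i\ge4$ and $d=k+i$. By (10), (11) and Lemma A.1(1),
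$$\frac{I_{i+1}}{I_i}\le\frac z{d+1}\cdot\frac{d-1}{d-2}\cdot\frac i{i-1}\le\frac z{d-1}\cdot\frac43\le\frac4{3e}<0.491.$$
So for $j\ge4$, we have $\sum_{i>j}I_i\le0.97\,I_j$ at every point of the cube. Then (14) gives
$$|\alpha(t)-\alpha(t')|\ge0.03\min_{[0,1]^{\mathbb N}}I_j>0,$$
which is Part 2.

Finally, suppose $j^2\le k$. Then the product in (13) is $\Theta(1)$, and Lemma A.1(3) gives $(z/k)^j=\Theta(e^{-j})$. For $B=\varnothing$ we obtain $I_j=\Theta(je^{-j}k^{-2})$, which proves Part 3. ∎

## B Counting with Varying Constraints

### B.1 Tools for Given Degree Sequences

The number of simple graphs with degree sequence $\mathbf d$ and $m$ edges is
$$\frac{(2m-1)!!}{\prod_vd_v!}\,\sigma(\mathbf d), \tag{15}$$
where $\sigma(\mathbf d)$ is the probability that the configuration model is simple [Bol80]. We use three further results. The last two concern uniform simple graphs with given degrees.

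**(J)** [Jan09a, Theorem 1.1]. If $m\to\infty$ and $\sum_vd_v^2=O(m)$, then $\liminf\sigma(\mathbf d)>0$.

**(BR)** [BR15, Theorems 1 and 14]. Suppose that the empirical degree distribution converges to the law of $X$, and that $2m/n\to\mathbb EX\in(0,\infty)$. Then for each fixed $s$, the proportion of vertices in components of size $s$ converges in probability to the probability that the associated branching process has size $s$. If $\mathbb P(X\ge3)>0$, then $L/n$ converges in probability to a constant $\theta$, which is positive exactly when $\mathbb EX(X-2)>0$.

If $X\le2$ and $\mathbb P(X=1)>0$, the branching process is subcritical. The first assertion then gives the second with $\theta=0$.

**(JPRR)** [JPRR18, Theorem 2]. Let $d_1\le\dots\le d_{n_+}$ be the positive degrees. Let $j$ be the least index with $\sum_{i\le j}d_i(d_i-2)>0$, or $j=n_+$ if there is none. Put
$$R=\sum_{i\ge j}d_i,\qquad M=\sum_{i:\,d_i\ne2}d_i.$$
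For each $\eta>0$ there is $\gamma>0$ with the following property. If $M\to\infty$ and $R\ge\eta M$, then $\mathbb P(L\ge\gamma n_+)\to1$.

### B.2 The Limiting Degree Distribution

In the next two lemmas, $\Delta\ni1$ is a fixed set with $\min\Delta<2r<\sup\Delta$ and period $p=\gcd\{d-1:d\in\Delta\}$. We define $\zeta$ and $X$ by (7). The first lemma is a version, for varying sets, of the standard comparison with conditioned Poisson variables; see [dPR16, FT19].

**Lemma B.1.** *Let $\Gamma_n\to\Delta$ be sets of degrees contained in $1+p\mathbb Z$. Let $n'\sim n$ and $m'\sim rn$, with $2m'\equiv n'\pmod p$. Then*
$$|\mathcal G_{n',m',\Gamma_n}|=(2m'-1)!!\;\omega(\zeta)^n\zeta^{-2rn}e^{o(n)}.$$
*In $G_{n',m',\Gamma_n}$, the proportion of vertices of each fixed degree $d$ tends in probability to $\mathbb P(X=d)$, and the mean square degree tends in probability to $\mathbb EX^2$. With probability tending to $1$, all degrees are at most $\ln n$.*

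*Proof.* The generating functions $\omega_n$ of $\Gamma_n$ converge to $\omega$ locally uniformly on $\mathbb C$. So there are $\zeta_n\to\zeta$ for which the law $\zeta_n^d/(d!\,\omega_n(\zeta_n))$ on $\Gamma_n$ has mean $2m'/n'$. Let $\mathbf X=(X_1,\dots,X_{n'})$ have independent coordinates with this law, and let $E$ be the event $\sum_vX_v=2m'$. By (15),
$$|\mathcal G_{n',m',\Gamma_n}|=(2m'-1)!!\;\omega_n(\zeta_n)^{n'}\zeta_n^{-2m'}\,\mathbb E[\sigma(\mathbf X);E].$$
Moreover, the degree sequence of the random graph has the law of $\mathbf X$ conditioned on $E$ and reweighted by $\sigma$.

The characteristic functions of $(X_v-1)/p$ converge uniformly, with each derivative, to that of $(X-1)/p$. The latter variable has span $1$. So the usual Fourier proof of the local limit theorem applies uniformly in $n$, and gives $\mathbb P(E)=\Theta(n^{-1/2})$.

By Chebyshev's inequality, each of the stated averages of $\mathbf X$ deviates from its limit by a fixed amount with probability $O(1/n)$. The factorial tails give $\mathbb P(\max_vX_v>\ln n)=O(1/n)$. So all these events remain negligible given $E$.

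By (J), it follows that $\mathbb E[\sigma(\mathbf X)\mid E]=\Theta(1)$. This proves the counting formula. Since $\sigma\le1$, the events also remain negligible after reweighting. ∎

In general $\Delta_n$ need not lie in $1+p\mathbb Z$, and a congruence may force a few exceptional degrees.

**Lemma B.2.** *Let $\Delta_n\to\Delta$, $m\sim rn$ and $h_n=o(n)$, with $\mathcal G_{n,m,\Delta_n}\ne\varnothing$. Fix $d\ge0$ and $\eta>0$. Call a graph bad if all its degrees are at most $h_n$ and its proportion of vertices of degree $d$ differs from $\mathbb P(X=d)$ by more than $\eta$. Then $\mathbb P(G_{n,m,\Delta_n}\text{ is bad})\to0$.*

*Proof.* In any graph, take a minimal vertex set $S$ with
$$\sum_{v\in S}(d_v-1)\equiv2m-n\pmod p.$$
Such a set exists, since the whole vertex set satisfies the congruence. Any $p$ integers have a nonempty subfamily whose sum is divisible by $p$, so $|S|<p$. There are thus $n^{O(1)}$ choices for $S$ and its degrees.

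For each $n$, fix the choice that accounts for the most bad graphs. Put $h=\sum_{v\in S}d_v=o(n)$ and
$$W=\frac{(2m-1)!!\;\omega(\zeta)^n\zeta^{-2rn}}{\prod_{v\in S}d_v!}.$$

To bound the number of bad graphs with this choice, use (15) with $\sigma\le1$. Represent the degrees outside $S$ by independent variables with law proportional to $\zeta^i/i!$ on $\Delta_n$. This law converges to that of $X$. By Hoeffding's inequality, the number is at most $We^{-\Omega(n)}$.

To bound $|\mathcal G_{n,m,\Delta_n}|$ from below, make the vertices $v\in S$ the centres of disjoint stars with $d_v$ leaves. With $n'=n-|S|-h$, there are at least $(n')^h/\prod_{v\in S}d_v!$ ways to do this. On the remaining $n'$ vertices, place any graph with $m'=m-h$ edges and degrees in $\Delta_n\cap\Delta$.

The choice of $S$ gives $2m'\equiv n'\pmod p$, so Lemma B.1 applies. We also have $(2m-1)!!\le(2m)^h(2m'-1)!!$ and $(n'/2m)^h=e^{o(n)}$. Hence $|\mathcal G_{n,m,\Delta_n}|\ge We^{-o(n)}$. The probability of a bad graph is therefore at most $n^{O(1)}e^{-\Omega(n)}$. ∎

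### B.3 Isolated Vertices

The last lemma splits vertices into leaves, an operation used for percolation in [Jan09b].

**Lemma B.3.** *Suppose $1\in\Delta_n$, $m\ge n/2$ and $\mathcal G_{n,m,\Delta_n}\ne\varnothing$. With probability tending to $1$, the graph $G_{n,m,\Delta_n}$ has at least $2^{-10}n$ non-isolated vertices.*

*Proof.* Put $\eta=2^{-10}$, and let $G$ have fewer than $\eta n$ non-isolated vertices. Then $0\in\Delta_n$, and all degrees are below $\eta n$. List the non-isolated vertices by label, and let $S$ be the shortest initial segment whose total degree $s$ is at least $n/4$. Then $s\le n/4+\eta n$.

Move each of the $s$ half-edges at $S$ to its own isolated vertex of $G$. There are at least $(n/2)^s$ ways to do so, and each produces a graph in $\mathcal G_{n,m,\Delta_n}$.

Given the result, we recover both $G$ and the move by specifying $S$, the set of new leaves, and a map from these leaves to $S$. For given $s$, there are at most $4^n(\eta n)^s$ such specifications. So the graphs $G$ with this value of $s$ form a proportion at most
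$$4^n(2\eta)^{n/4}=2^{-n/4}$$
of $\mathcal G_{n,m,\Delta_n}$. Summing over $s\le n$ finishes the proof. ∎
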